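# Preference-Based Reinforcement Learning Without a Link Function: Quasi-Polynomially Many Oracle Calls Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether learning from preferences reduces to reinforcement learning (RL) when labels only indicate, noisily, which of two behaviors is better. Rewards are linear in $d$ features and returns are bounded by $R$. We give a meta-algorithm that assumes no link function and finds an $\varepsilon$-optimal policy by comparing $\tilde O(d^3)$ pairs of policies. It calls an RL oracle quasi-polynomially many times. No polynomial black-box reduction exists: $(R/\varepsilon)^{\Omega(\log d)}$ calls can be necessary, even with deterministic dynamics and unlimited noiseless comparisons. Both results apply to the Bradley–Terry model with deterministic dynamics. There, the number of labels can be made polylogarithmic in $R$, but it remains nearly exponential in $R$ for every reduction with polynomially many oracle calls. Finally, polynomial time suffices if preference strength tracks the reward difference up to a constant factor.

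## 1 Introduction

Reinforcement learning from human feedback (RLHF) replaces a hand-written reward with comparisons between trajectories (Christiano et al., 2017). It is usually built on an existing RL method. A natural theoretical goal is therefore a *reduction*: an algorithm that learns from preferences by calling an RL oracle on rewards of its choice. Wang et al. (2023) gave such a reduction while asking whether RLHF is more difficult than RL. For linear rewards, Schlaginhaufen, Ouhamma and Kamgarpour (2025) obtained a tractable one from randomized exploration. It finds an $\varepsilon$-optimal policy with $\tilde O(\kappa d^3/\varepsilon^2)$ labels, where $1/\kappa$ is the smallest slope of the link function.

These reductions recover reward differences by inverting a known link, usually the sigmoid of the Bradley–Terry model. This has two costs. The guarantees fail to apply when people follow a different model, a limitation that Schlaginhaufen et al. list first among their open directions. Moreover, $\kappa\ge e^{2R}$ for returns bounded by $R$. The two costs are related, because a Bradley–Terry annotator who compares very different returns reveals little beyond their order. The excess dimension factor of randomized exploration has since been removed in linear bandits (Gopalan, 2026), but to our knowledge no general reduction avoids these two costs.

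Several partial remedies are known. Refined logistic analyses move $\kappa$ to a lower-order term (Faury et al., 2020). Chen et al. (2025) obtain polynomial dependence on the reward range by optimizing an optimistic objective over policies. Without a known link, Xu et al. (2020) treat tabular problems, and Zhang and Ying (2025) find stationary points. For noiseless comparisons, the inference dimension of Kane et al. (2017) gives small query complexity. Cohen-Addad et al. (2025) apply it to arbitrary combinatorial families and give efficient algorithms for several specific ones. None of these results determines whether an optimization oracle suffices in general.

**Contributions.** We show that the oracle complexity of this problem is quasi-polynomial.

- **A reduction without a link function** (Theorem 3.1). It compares $\tilde O(d^3)$ pairs and makes $(4R/\varepsilon)^{O(\ell^2)}$ oracle calls, where $\ell$ is of order $\log d+\log\log(R/\varepsilon)$.
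- **An unconditional lower bound** (Theorem 3.2). Every reduction needs $(R/\varepsilon)^{\Omega(\log d)}$ calls. Under the exact Bradley–Terry model, a polynomial number of calls forces $\exp(R^{1-o(1)})$ labels.
- **A polynomial-time regime** (Theorem 4.2). It suffices that preference strength be proportional to the reward difference up to a constant factor, which may change from query to query.

## 2 Preliminaries

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$ and $x^{\otimes2}=xx^\top$. The symbol $\tilde O$ hides factors polylogarithmic in $d$, $R/\varepsilon$ and $1/\delta$.

**Setting.** Consider a finite-horizon or discounted Markov decision process (MDP) with reward $\langle\theta^*,\phi(s,a)\rangle$, where $\theta^*\in\mathbb R^d$ and $\|\theta^*\|\le B$. Let $\phi(\tau)$ be the (discounted) sum of features along a trajectory $\tau$. Assume $\|\phi(\tau)\|\le L$ and put $R=BL$. A policy $\pi$ has mean feature $\phi(\pi)$ and value $V_\theta^\pi=\langle\theta,\phi(\pi)\rangle$. The optimal value is $V_\theta^*$, and $\pi^*$ is optimal for $\theta^*$.

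**Interaction protocol.** The learner may call an RL oracle, roll out a policy and observe its features, or request a binary preference label for two generated trajectories.

**Preference model.** We only require that the better policy tends to win.

**Assumption 2.1 (Ordinal consistency).** There is a known function $\rho:(0,\infty)\to(0,1/2]$ with the following property. Suppose the oracle returns policies $\pi,\pi'$ with $V_{\theta^*}^\pi-V_{\theta^*}^{\pi'}\ge t>0$. Then, given any history, a fresh rollout of $\pi$ is preferred to a fresh rollout of $\pi'$ with probability at least $1/2+\rho(t)$.

Xu et al. (2020) use an assumption of this kind with linear $\rho$.

*Remark 2.2.* In a deterministic MDP, we can replace each oracle output by the best of a few of its rollouts. Assumption 2.1 then concerns single trajectories. It covers unknown links, changing annotators and labels flipped at any rate bounded below $1/2$. It also covers Bradley–Terry preferences with $\rho(t)=\min\{t,1\}/5$, **whatever the value of $R$**.

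In a stochastic MDP, the assumption does not follow from the Bradley–Terry model, and some condition on policies is needed. For example, outcomes with rewards $0,r,1$ have the same order for $r=0.4$ and $r=0.6$. Their order cannot decide between receiving $r$ and a fair lottery over $0$ and $1$.

**Assumption 2.3 (RL oracle).** Given $\theta\in\mathbb R^d$, $\varepsilon'>0$ and $\delta'\in(0,1)$, the oracle returns a policy with $V_\theta^\pi\ge V_\theta^*-\varepsilon'$ with probability at least $1-\delta'$.

This is the oracle of Schlaginhaufen et al. (2025).

**Suboptimality.** The goal is a policy $\hat\pi$ with $\mathsf{SubOpt}(\hat\pi):=V_{\theta^*}^*-V_{\theta^*}^{\hat\pi}\le\varepsilon$, where $0<\varepsilon\le R$.

## 3 Ordinal Preference Optimization

### 3.1 Algorithm

The algorithm maintains a reward estimate and a pool of policies. It selects a short ranked chain from the pool and searches for a policy that could beat the whole pool. When the search finds nothing, it asks the annotator to confirm the ranking. A disagreement improves the estimate, and full agreement certifies the top policy. Alternating certification with cutting planes follows Cohen-Addad et al. (2025). The new step is to construct the certificate using only the oracle.

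Rescale so that $B=L=1$, which divides all values by $R$. For a sufficiently large universal constant $C_0$, set

$$
\eta=\frac{\varepsilon}{4R},\qquad
\alpha=\frac1{C_0d\log(ed/\eta)},\qquad
\beta=2+10\sqrt d,
$$

$$
U=\Big\lfloor\frac3{4\alpha^2}\Big\rfloor,\qquad
M=\Big\lceil\frac{37\beta}{\alpha\eta}\Big\rceil,\qquad
\mu^{-2}=32\log(200M),
$$

$$
n=1+\Big\lceil\frac{2d}{\mu^2}\log\Big(1+\frac{4M}{\eta^2}\Big)\Big\rceil,\qquad
\ell=\lceil\log_2n\rceil,\qquad
\zeta=\frac{\eta}{2\ell n},\qquad
\nu=\frac{\alpha\zeta}2 .
$$

Here $U=\tilde O(d^2)$ bounds the number of epochs, $M$ the pool size, and $n=\tilde O(d)$ the chain length. Note that $\mu\le1/13$, $\ell\ge2$ and $n\ge\beta+4$.

**Subroutines.** $\mathsf{Plan}(\theta)$ calls the oracle with accuracy $\nu/4$. It averages rollouts of the resulting policy $\pi$ to obtain $x$ with $\|x-\phi(\pi)\|\le\nu/4$ and $\|x\|\le1$. We identify $\pi$ with $x$.

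A *duel* between two policies returns the majority winner of $O(\rho(R\nu/2)^{-2}\log(Un/\delta))$ labels.

**Reward estimation.** We maintain a center $\bar\theta$ and a matrix $A\succeq I$. The operation $\mathsf{Update}(u)$ is a step in the style of the online Newton method (Hazan et al., 2007). It performs, in order,

$$
g=u/\|u\|_{A^{-1}},\qquad A\leftarrow A+\alpha g^{\otimes2},\qquad \bar\theta\leftarrow\bar\theta+\alpha A^{-1}g .
$$

A pair with difference $u$ is *ambiguous* if $\|u\|_{A^{-1}}\ge\zeta$ and $|\langle\bar\theta,u\rangle|\le\frac\alpha2\|u\|_{A^{-1}}$. Either outcome of a duel on such a pair is informative.

**Chain selection.** Scan the pool $P$ in decreasing order of $\langle\bar\theta,\cdot\rangle$, and call its first element $x_1$. Having selected $x_1,\dots,x_i$, put

$$
W_i=\eta^2I+\sum_{j=2}^i(x_j-x_{j-1})^{\otimes2}.
$$

The next scanned element $x$ becomes $x_{i+1}$ if $\|x-x_i\|_{W_i^{-1}}\ge\mu$. Otherwise it is *assigned* to $x_i$. The result is a chain $x_1,\dots,x_r$, whose members are assigned to themselves.

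**Randomized exploration.** Let $\mathcal G=\{\eta(1+1/\ell)^j:j\ge0\}\cap[\eta,4]$. Its size is $S\le1+2\ell\log(4/\eta)$. Draw a uniformly random nondecreasing sequence $w\in\mathcal G^r$. It is a guess of how far each chain member falls below $x_1$.

A *run* is a maximal interval of indices on which $w$ is constant. Give each index $i$ a parent $p(i)$ and a weight $\lambda_i$:

- If $i$ starts a run, set $p(i)=1$ and $\lambda_i=256\ell$.
- Otherwise, let $s$ start its run and let $2^v$ be the largest power of two dividing $i-s$. Set $p(i)=i-2^v$ and $\lambda_i=256\ell^2$.

Then define $Q$ and sample $\theta$ by

$$
Q=\sum_{i=2}^r\frac{(x_i-x_{i-1})^{\otimes2}+\lambda_i(x_i-x_{p(i)})^{\otimes2}}{w_i^2},
\tag{1}
$$

$$
V=A+Q,\qquad \theta\sim\mathcal N(V^{-1}A\bar\theta,\;V^{-1}).
\tag{2}
$$

The dyadic structure is borrowed from the tree mechanism for private counting (Dwork et al., 2010; Chan et al., 2011).

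**Algorithm statement.** Let $N=\lceil2(n+1)^Se^{2050\ell S+10}\log(3UM/\delta)\rceil$.

> **Algorithm 1 (Ordinal preference optimization)**
>
> 1. Set $\bar\theta=0$ and $A=I$.
> 2. *New epoch.* Set $P=\{\mathsf{Plan}(\bar\theta)\}$.
> 3. If $P$ has an ambiguous pair, duel it, call $\mathsf{Update}(\text{winner}-\text{loser})$, and go to line 2.
> 4. Select the chain $x_1,\dots,x_r$.
> 5. *Search.* Repeat $N$ times: draw fresh $w$ and $\theta$. If $\|\theta-\bar\theta\|_A\le\beta$ and $x=\mathsf{Plan}(\theta)$ satisfies $\langle\theta,x-x'\rangle\ge\eta$ for all $x'\in P$, add $x$ to $P$ and go to line 3.
> 6. *Verification.* For each $i\ge2$ with $\|x_i-x_{i-1}\|_{A^{-1}}\ge\zeta$, duel $x_i$ against $x_{i-1}$. If $x_i$ wins, call $\mathsf{Update}(x_i-x_{i-1})$ and go to line 2.
> 7. Output the policy $x_1$.

### 3.2 Theoretical results

#### 3.2.1 Suboptimality gap

**Theorem 3.1.** *Under Assumptions 2.1 and 2.3, with probability at least $1-\delta$, Algorithm 1 outputs $\hat\pi$ with $\mathsf{SubOpt}(\hat\pi)\le\varepsilon$ and uses:*

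- *$\tilde O(d^3)$ duels of $\tilde O(\rho(\varepsilon_0)^{-2})$ labels each, where $\varepsilon_0=R\nu/2=\varepsilon/\tilde O(d^2)$;*
- *$(4R/\varepsilon)^{O(\ell^2)}\operatorname{polylog}(2/\delta)$ oracle calls, further rollouts and arithmetic operations, where $\ell=O(\log(2d)+\log\log(4R/\varepsilon))$.*

For deterministic dynamics and Bradley–Terry preferences, this gives $\tilde O(d^3+d^7/\varepsilon^2)$ labels. The range $R$ enters only through logarithms. If labels are flipped with probability at most a constant below $1/2$, then $\tilde O(d^3)$ labels suffice, and $\varepsilon$ also enters only through logarithms.

**Comparison with prior work.** The reductions of Wang et al. (2023) and Schlaginhaufen et al. (2025) need a known link and pay a power of $\kappa$. Theorem 3.1 needs neither, at the price of more oracle calls and a higher power of $d$. Unlike the bounds based on inference dimension, it never searches over all trajectories. It also gives a quasi-polynomial-time additive approximation scheme, using comparisons only, for every combinatorial family that admits efficient linear optimization.

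**Proof idea.** Randomized exploration relies on sampling an optimistic reward (Abeille and Lazaric, 2017). Under ordinal feedback, a large perturbation may keep favoring a policy already known to be bad, and comparing it again reveals nothing. The perturbation must therefore be small on every known policy while accommodating every reward consistent with their ranking. The dyadic form (1) meets both requirements with $\|\theta^*\|_Q^2$ only polylogarithmic. A useful reward is thus sampled with inverse quasi-polynomial probability. The proof is in Appendix A.

#### 3.2.2 Lower bound

The lower bound uses deterministic MDPs with two actions, any fixed horizon $H\ge\log_2(6d)$, and an exact oracle. Call a randomized algorithm a *black-box reduction* if it accesses the MDP only through the oracle and by inspecting at most $2^H/20$ distinct trajectories. The latter condition excludes exhaustive search. All other computation is free.

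**Theorem 3.2.** *There is a universal constant $c>0$ with the following properties. Consider a black-box reduction that succeeds with probability at least $1/2$ on every such instance with the stated parameters.*

**(a)** *Let $d$ be sufficiently large and $d\le R/\varepsilon\le2^{\sqrt d}$. Even with unlimited noiseless comparisons, finding an $\varepsilon$-optimal policy requires at least $\frac14(R/\varepsilon)^{c\log d}$ oracle calls.*

**(b)** *Fix $\xi\in(0,1)$, let $R$ be sufficiently large, and put $d=\lceil R^\xi\rceil$. Suppose preferences follow the Bradley–Terry model exactly. With at most $\exp(R^{1-\xi})$ labels, finding a $1$-optimal policy requires at least $\frac14R^{c\xi^2\log R}$ oracle calls.*

**Comparison with prior work.** Part (b) holds in the finite-horizon version of the model of Schlaginhaufen et al. (2025). No algorithm can therefore replace their $\kappa$ by a polynomial in $R$ while making polynomially many oracle calls. The obstruction is computational, since Theorem 3.1 solves the same instances with polynomially many labels. In this sense RLHF is strictly harder than RL.

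**Proof idea.** We construct $k$ groups of about $m$ trajectories each, at geometrically separated reward scales. Each group has one large reward jump at a hidden position, which does not affect the ranking. One further trajectory is optimal, and the oracle reveals it only when queried with a reward that correlates with all the hidden positions. Any query that is too large favors a known trajectory instead. For the remaining queries, a martingale bound gives success probability $m^{-\Omega(k)}$. The proof is in Appendix B.

### 3.3 Random initial states

Language generation has random prompts and deterministic transitions. Suppose Assumption 2.1 holds separately for each prompt, a prompt can be reused, and the oracle plans exactly for a given prompt. The preference perceptron of Shivaswamy and Joachims (2012) then extends Theorem 3.1.

Start from $\theta_1=0$. On the $t$-th independent prompt, let $y_t$ be the feature of the oracle's trajectory for $\theta_t$. Let $y_t'$ be the feature returned by Algorithm 1, and set $\theta_{t+1}=\theta_t+y_t'-y_t$. Since $\langle\theta_t,y_t'-y_t\rangle\le0$, in rescaled units

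$$
\sum_{t\le T}\langle\theta^*,y_t'-y_t\rangle\le\|\theta_{T+1}\|\le2\sqrt T .
$$

Planning for a uniformly random $\theta_t$ thus has expected suboptimality at most $\varepsilon+2R\delta+2R/\sqrt T$ on a new prompt.

## 4 A polynomial-time algorithm for roughly calibrated annotators

The lower bound hides large reward differences among small ones. A crude signal of preference strength prevents this.

**Assumption 4.1 (Rough calibration).** There are known $\rho_0>0$ and $\Gamma\ge1$ such that, for oracle outputs with $\Delta=V_{\theta^*}^\pi-V_{\theta^*}^{\pi'}\ge0$, the probability in Assumption 2.1 lies in $[\frac12+\rho_0\Delta,\ \frac12+\Gamma\rho_0\Delta]$.

In a deterministic MDP, this allows any unknown link with slope in $[\rho_0,\Gamma\rho_0]$ on $[-2R,2R]$. The link may depend on the annotator, the pair and the history.

### 4.1 Algorithm

**Algorithm 2** makes two changes to Algorithm 1. Write $u_i=x_{i-1}-x_i$ and $b_i=\langle\bar\theta,u_i\rangle\ge0$.

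**Search.** Replace the random guess and (1) by

$$
w_1=\eta/2,\qquad w_i=w_{i-1}+b_i/\Gamma+2\zeta,\qquad
Q=\sum_{i=2}^r\frac{u_i^{\otimes2}}{w_i^2-w_{i-1}^2}.
\tag{3}
$$

Use $N=\lceil\eta^{-C_1\Gamma^4}\log(3UM/\delta)\rceil$ for a sufficiently large universal constant $C_1$.

**Verification.** In the duel of line 6, let $\hat p$ be the winning frequency of $x_{i-1}$. Put $\hat\Delta=(\hat p-1/2)/(\rho_0R)$, and let $J$ be the interval with endpoints $\hat\Delta/\Gamma$ and $\hat\Delta$. If $b_i<\min J$, call $\mathsf{Update}(u_i)$. If $b_i>\max J$, call $\mathsf{Update}(-u_i)$. Either update starts a new epoch.

### 4.2 Theoretical result

**Theorem 4.2.** *Under Assumptions 2.3 and 4.1, with probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal policy. It uses $\tilde O(d^3+d^7/(\rho_0\varepsilon)^2)$ labels and*

$$
\operatorname{poly}(d,\log(2/\delta))\,(4R/\varepsilon)^{O(\Gamma^4)}
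$$

*oracle calls, further rollouts and arithmetic operations.*

*The exponent must grow with $\Gamma$. If $\Gamma\ge36$, $R/\varepsilon\ge\Gamma^2$ and $d\ge\Gamma\log(R/\varepsilon)$, then for some $\rho_0$, any black-box reduction with success probability $1/2$ needs $\frac14(R/\varepsilon)^{c\log\Gamma}$ oracle calls.*

**Proof idea.** Verification now confirms each gap up to a constant factor, so the positions of the jumps need not be guessed. Along the chain, the perturbation is dominated by a Brownian motion. Keeping it small costs a constant factor in probability for each doubling of the reward scale. The proof is in Appendix C.

## 5 Conclusion

Ordinal feedback suffices to learn a near-optimal policy from few labels. Its cost in RL oracle calls is quasi-polynomial, and becomes polynomial under rough calibration. The same obstruction shows that polynomial reductions cannot eliminate the nearly exponential dependence on the reward range in the Bradley–Terry model.

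Our bounds on the exponent of $R/\varepsilon$ do not match: it lies between order $\log d$ and order $\ell^2$. The lower bound concerns black-box reductions and leaves room for faster methods in structured MDPs. We have not optimized constants or powers of $d$, and we give neither regret bounds nor experiments.

# Appendix

## A Proof of Theorem 3.1

We work in rescaled units.

*Step 1 (good events).* Let $G_1$ be the event that the first $U(MN+1)$ calls to $\mathsf{Plan}$ meet their accuracy requirements. We arrange $\Pr[G_1]\ge1-\delta/3$ by choosing the oracle's failure probability and using polynomially many rollouts per call.

Let $G_2$ be the event that, in each of the first $Un$ duels, the winner's value is at least the loser's minus $\nu/2$. Assumption 2.1 and Azuma's inequality give $\Pr[G_2]\ge1-\delta/3$. On $G_1\cap G_2$, these duels satisfy

$$
\langle\theta^*,x_{\rm winner}-x_{\rm loser}\rangle\ge-\nu .
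\tag{4}
$$

Steps 2 and 3 show, by induction along the run, that the algorithm never exceeds these numbers of calls and duels on $G_1\cap G_2$.

*Step 2 (number of epochs).* Every call $\mathsf{Update}(u)$ satisfies

$$
\|u\|\le2,\qquad\|u\|_{A^{-1}}\ge\zeta,\qquad
\langle\theta^*-\bar\theta,u\rangle\ge-\alpha\|u\|_{A^{-1}}.
\tag{5}
$$

The last inequality follows from (4), from $\nu=\alpha\zeta/2$, and from $\langle\bar\theta,u\rangle\le\frac\alpha2\|u\|_{A^{-1}}$, which holds in lines 3 and 6.

**Lemma A.1.** *If all updates satisfy (5), then fewer than $U$ occur, and $\|\theta^*-\bar\theta\|_A\le2$ throughout.*

*Proof.* Put $e=\theta^*-\bar\theta$ and suppose $\|e\|_A\le2$. Then $t=\langle e,g\rangle\in[-\alpha,2]$. With primes denoting updated quantities,

$$
\|e'\|_{A'}^2=\|e\|_A^2+\alpha(t^2-2t)+\alpha^2\|g\|_{A'^{-1}}^2\le\|e\|_A^2+4\alpha^2 .
$$

Initially $\|e\|_A^2\le1$, so the invariant holds through $U$ updates.

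Each update multiplies $\det A$ by $1+\alpha$ and increases $\operatorname{tr}A$ by at most $4\alpha/\zeta^2$. If $U$ updates occurred, the trace–determinant inequality would give

$$
\frac1{4\alpha}\le U\log(1+\alpha)\le d\log\Big(1+\frac3{\alpha\zeta^2}\Big)
=O\big(d\log(ed/\eta)+d\log C_0\big).
$$

The left side equals $C_0d\log(ed/\eta)/4$, a contradiction for large $C_0$. ∎

Since $A\succeq I$, we also have $\|\bar\theta\|\le3$.

*Step 3 (pool size and chain length).* Consider the pool at line 4, when it has no ambiguous pair. Let $u=x-x'$, where $x$ entered after $x'$ through a query $\theta$. Then

$$
\eta\le\langle\theta,u\rangle\le|\langle\bar\theta,u\rangle|+\beta\|u\|_{A^{-1}}
\le(1+2\beta/\alpha)|\langle\bar\theta,u\rangle|+\beta\zeta .
$$

As $\beta\zeta\le\eta/2$, the values $\langle\bar\theta,x\rangle\in[-3,3]$ are separated by at least $\alpha\eta/(6\beta)$. Hence $|P|\le M$, and each epoch has at most $M$ searches.

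Each addition to the chain multiplies $\det W_i$ by at least $1+\mu^2$. Therefore $(1+\mu^2)^{r-1}\le(1+4M/\eta^2)^d$, which gives $r\le n$. Each epoch thus has at most $n$ duels.

*Step 4 (probability of a useful reward).* Put $f_i=\langle\theta^*,x_1-x_i\rangle$. Call the chain *faithful* if $f_i-f_{i-1}\ge-2\zeta$ for all $i\ge2$. In that case

$$
F_i:=\eta+f_i+2\zeta(i-1)
$$

is nondecreasing and lies in $[\eta,4]$. Since $2\zeta n=\eta/\ell\le\eta/2$,

$$
f_i\ge F_i-\tfrac32\eta,\qquad \sum_{j=2}^i|f_j-f_{j-1}|\le F_i .
\tag{6}
$$

Call a reward $\theta$ *useful* if $\|\theta-\bar\theta\|_A\le\beta$ and $V_\theta^*\ge\max_{x\in P}\langle\theta,x\rangle+\frac74\eta$.

**Lemma A.2.** *Suppose $\|\theta^*-\bar\theta\|_A\le2$, $|P|\le M$, the chain is faithful, and $\langle\theta^*,\phi(\pi^*)-x_1\rangle\ge3\eta$. Let $Q\succeq0$, $V=A+Q$ and $z\sim\mathcal N(0,V^{-1})$. Assume that*

1. *$W_i\preceq F_i^2V$ for all $i$;*
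2. *$\|\theta^*\|_Q^2\le K$;*
3. *with probability at least $q$, $|\langle z,x_1-x_i\rangle|\le F_i/4$ for all $i$.*

*Then a draw from (2) is useful with probability at least $qe^{-K-10}$.*

*Proof.* The mean $\hat\theta=V^{-1}A\bar\theta$ minimizes the nonnegative quadratic $\|\theta-\bar\theta\|_A^2+\|\theta\|_Q^2$. Completing the square shows that $v=\theta^*-\hat\theta$ satisfies $\|v\|_V^2\le4+K$.

Consider three further events:

- $|\langle z,x-x_i\rangle|\le F_i/4$ for every $x\in P$, where $x$ is assigned to $x_i$;
- $\|z\|_V\le10\sqrt d$;
- $|v^\top Vz|\le3\|v\|_V$.

By condition 1, each variable in the first event has variance at most $\mu^2F_i^2$. That event fails with probability at most $2Me^{-1/(32\mu^2)}=0.01$. The other two each fail with probability at most $0.01$, by Markov's inequality and a Gaussian tail bound.

These events and the event in condition 3 are symmetric and convex. By Lemma D.1, they hold together with probability at least $0.97q$. Let $Z$ be their intersection with the halfspace $\langle z,\phi(\pi^*)-x_1\rangle\ge0$. By symmetry, $\Pr[z\in Z]\ge0.48q$. The ratio of Gaussian densities gives

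$$
\Pr[\theta\in\theta^*+Z]
=\mathbb E\Big[\mathbf 1_Z(z)\,e^{-v^\top Vz-\|v\|_V^2/2}\Big]
\ge0.48q\,e^{-\|v\|_V^2-9/2}\ge qe^{-K-10}.
$$

It remains to show that $\theta=\theta^*+z$ is useful for every $z\in Z$. First, $\|\theta-\bar\theta\|_A\le2+10\sqrt d=\beta$. Next, let $x$ be assigned to $x_i$. By (6), $\|\theta^*\|_{W_i}^2\le\eta^2+F_i^2\le2F_i^2$. Hence $|\langle\theta^*,x-x_i\rangle|\le\sqrt2\mu F_i\le F_i/4$. Adding the two bounds on $z$,

$$
\langle\theta,x_1-x\rangle\ge f_i-\tfrac34F_i\ge\tfrac14F_i-\tfrac32\eta\ge-\tfrac54\eta .
$$

Finally, $\langle\theta,\phi(\pi^*)-x_1\rangle\ge3\eta$. Summing the last two inequalities proves the claim. ∎

*Step 5 (the dyadic design).* Suppose the chain is faithful. Let $w_i$ be the largest element of $\mathcal G$ not exceeding $F_i$, so that $w_i\le F_i\le(1+1/\ell)w_i$. A nondecreasing sequence is determined by its multiplicities, so this guess is drawn with probability at least $(n+1)^{-S}$. We check the conditions of Lemma A.2 for it.

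Condition 1 follows from $A\succeq I$, the first term of (1), and $\eta\le w_j\le F_i$ for $j\le i$.

For condition 2, fix a run with value $w$. By (6), the terms $(f_i-f_{i-1})^2/w^2$ with $i$ in this run sum to at most $4$. The parent term of its first index contributes at most $4\cdot256\ell$.

Within the run, the total variation of $f$ is at most $w/\ell+2\zeta n\le2w/\ell$. For each of the at most $\ell$ possible lengths $2^v$, the parent intervals $[p(i),i]$ of that length are disjoint. The remaining parent terms therefore contribute at most

$$
\ell\cdot\frac{256\ell^2}{w^2}\cdot\Big(\frac{2w}\ell\Big)^2=1024\ell .
$$

There are at most $S$ runs, so $K=2050\ell S$ suffices.

For condition 3, follow parents from $i$ to the start of its run and then to index $1$. This writes $x_1-x_i$ as a sum of at most $\ell$ differences with weight $256\ell^2/w_i^2$ in $Q$, and at most one with weight $256\ell/w_i^2$. By Cauchy–Schwarz, its squared $V^{-1}$-norm is at most the sum of the inverse weights:

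$$
\operatorname{Var}\langle z,x_1-x_i\rangle\le\frac{w_i^2}{128\ell}.
$$

A union bound gives $q\ge1-2ne^{-4\ell}\ge1/2$.

*Step 6 (correctness and complexity).* Consider a search that starts in a state satisfying the first sentence of Lemma A.2. By Step 5 and the choice of $N$, its $N$ draws contain a useful reward except with probability $\delta/(3UM)$. Let $G_3$ be the event that this holds for all such searches among the first $UM$. Then $\Pr[G_1\cap G_2\cap G_3]\ge1-\delta$.

On $G_1$, a useful reward always enlarges the pool. Indeed, $\|\theta\|\le3+\beta$, so the vector returned by $\mathsf{Plan}$ satisfies

$$
\langle\theta,x\rangle\ge V_\theta^*-(4+\beta)\nu/4\ge V_\theta^*-\eta/4 .
$$

The chain at line 7 is faithful. For pairs that were dueled, this follows from (4). For the others, it follows from their order under $\bar\theta$, from $\|x_i-x_{i-1}\|_{A^{-1}}<\zeta$, and from Lemma A.1.

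The last search did not enlarge the pool, so $\langle\theta^*,\phi(\pi^*)-x_1\rangle<3\eta$. The output has rescaled suboptimality at most $3\eta+\nu/4\le4\eta$, which is $\varepsilon$ in the original units.

There are at most $Un=\tilde O(d^3)$ duels and $U(MN+1)$ oracle calls. Since $\ell S=O(\ell^2\log(1/\eta))$ and $d\le2^\ell$, the stated bounds follow. ∎

## B Proof of Theorem 3.2

*Step 1 (construction).* Fix integers $k,h\ge1$, put $m=2^h$, and let $\Lambda>0$. We use $km+1\le d$ coordinates, with basis vectors $e_0$ and $e_{b,j}$ for $b\in[k]$ and $j\in[m]$. Draw $a\in[m]^k$ uniformly and set

$$
\theta_a=e_0+\sum_{b=1}^ke_{b,a_b},\qquad\theta^*=\Lambda\theta_a .
$$

Write $c_{b,j}=\sum_{i\le j}e_{b,i}$. The *visible* features are $0$ and, for $b\in[k]$ and $0\le j\le m$,

$$
x_{b,j}^+=-9^{b-1}\big((2+j/m)e_0+c_{b,j}\big),\qquad
x_{b,j}^-=-3\cdot9^{b-1}\big((4-j/m)e_0-c_{b,j}\big).
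$$

For each $b$, bisect $[m]$ repeatedly toward $a_b$. At level $l\in[h]$, let $I_{b,l}$ be the half containing $a_b$, and $I'_{b,l}$ the other half. The *hidden* feature is

$$
x_a=-e_0+\frac2{kh}\sum_{b=1}^k\sum_{l=1}^h g_{b,l},\qquad
g_{b,l}=\sum_{j\in I_{b,l}}e_{b,j}-\sum_{j\in I'_{b,l}}e_{b,j}.
$$

The MDP is a binary tree of depth $H$, with features only at the last step. The visible features, at most $3d$ in number, occupy fixed leaves in its left half. The hidden feature occupies a uniformly random leaf in the right half, independent of $a$. All other leaves have feature $0$.

Every feature has norm at most $9^k\sqrt m$, and $\|\theta_a\|=\sqrt{k+1}$. The instance therefore satisfies the bound $R$ whenever

$$
\Lambda\,13^k\sqrt m\le R .
\tag{7}
$$

Let $v(\theta)\ge0$ be the largest $\theta$-value of a visible feature. The oracle returns the hidden leaf if $\langle\theta,x_a\rangle>v(\theta)$. Otherwise it returns a best visible leaf, with fixed tie-breaking. This oracle is exact.

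*Step 2 (the ranking does not depend on $a$).* Fix a group, meaning a choice of $b$ and a sign, and let $s$ be its scale, $9^{b-1}$ or $3\cdot9^{b-1}$. Since $\langle\theta_a,c_{b,j}\rangle=\mathbf 1\{j\ge a_b\}$, its values under $\theta_a$ lie in $[-4s,-2s]$. They decrease with $j$ for the plus sign and increase for the minus sign, in steps of at least $s/m$.

Successive scales differ by a factor of three, so these intervals are disjoint. The ranking of visible features is thus the same for all $a$. Under $\theta^*$, distinct visible features differ in value by at least $\Lambda/m$.

Also $\langle\theta_a,g_{b,l}\rangle=1$, so the hidden leaf has true value $\Lambda$. Every other leaf has value at most $0$.

*Step 3 (a fixed query rarely reveals the hidden leaf).*

**Lemma B.1.** *For every $\theta\in\mathbb R^d$, $\Pr_a[\langle\theta,x_a\rangle>v(\theta)]\le e^{-kh/2048}$.*

*Proof.* Write $v=v(\theta)$, $\theta_0=\langle\theta,e_0\rangle$ and $t=v+\theta_0$. All scales are at least one, so the definition of $v$ gives

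$$
-\langle\theta,c_{b,j}\rangle\le v+(2+j/m)\theta_0,\qquad
\langle\theta,c_{b,j}\rangle\le v+(4-j/m)\theta_0 .
$$

Taking $j=0$ shows $v+2\theta_0\ge0$, and hence $t\ge0$. Since $v\ge0$, both right-hand sides are at most $4t$. The coordinates of $\theta$ in any interval of one block therefore sum to at most $8t$ in absolute value. In particular, $|\langle\theta,g_{b,l}\rangle|\le16t$.

Reveal the $kh$ bisection choices one at a time. Given the earlier choices, $g_{b,l}$ is a fixed vector times a uniform sign. Thus the variables $\langle\theta,g_{b,l}\rangle$ are martingale differences. The event in the lemma is

$$
\sum_{b,l}\langle\theta,g_{b,l}\rangle>\frac{kht}2 .
$$

It is empty if $t=0$. Otherwise Azuma's inequality bounds its probability by

$$
\exp\Big(-\frac{(kht/2)^2}{2kh(16t)^2}\Big)=e^{-kh/2048}.\qquad∎
$$

*Step 4 (adaptive algorithms).* Suppose the algorithm makes at most $N_{\rm RL}$ oracle calls and requests at most $T$ labels. Run it, with the same budgets, in a reference environment with no hidden feature. There, labels follow the common ranking of Step 2, and ties are settled by fair coins. This run is independent of $a$ and of the hidden leaf's location.

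Couple the real and reference runs. They can first differ in only three ways:

- A query reveals the hidden leaf. By Lemma B.1, this has probability at most $N_{\rm RL}e^{-kh/2048}$.
- The algorithm inspects the hidden leaf. This has probability at most $1/10$.
- A label contradicts the ranking. This has probability at most $Te^{-\Lambda/m}$ under Bradley–Terry preferences, and zero for a noiseless annotator.

A policy with suboptimality below $\Lambda/2$ must reach the hidden leaf with probability above $1/2$. The reference output has this property with probability at most $2^{1-H}\le1/(3d)$. The real run therefore attains suboptimality below $\Lambda/2$ with probability at most

$$
N_{\rm RL}e^{-kh/2048}+Te^{-\Lambda/m}+\frac1{10}+\frac1{3d}.
$$

If $d\ge7$ and the label term is absent or at most $1/10$, success probability $1/2$ requires

$$
N_{\rm RL}\ge\tfrac14e^{kh/2048}.
\tag{8}
$$

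*Step 5 (parameters).* For (a), let $m$ be the largest power of two not exceeding $\sqrt d$. Take $k=\lfloor\frac12\log_{13}(R/\varepsilon)\rfloor$ and $\Lambda=3\varepsilon$. For large $d$, both $km+1\le d$ and (7) hold, and $kh=\Omega(\log d\,\log(R/\varepsilon))$.

For (b), let $m$ be the largest power of two not exceeding $R^{\xi/3}$. Take $k=\lfloor\frac\xi3\log_{13}R\rfloor$ and $\Lambda=R^{1-\xi/2}$. For large $R$, both $km+1\le d$ and (7) hold. Moreover, $\Lambda/m\ge R^{1-5\xi/6}$, so the label term tends to zero, and $kh=\Omega(\xi^2\log^2R)$.

In both cases (8) proves the claim. ∎

## C Proof of Theorem 4.2

*Step 1 (verification).* Assumption 4.1 implies Assumption 2.1 with $\rho(t)=\min\{\rho_0t,1/2\}$. By Azuma's inequality, we may strengthen $G_2$ so that each $\hat\Delta$ is within $\nu/2$ of $\chi\Delta$ for some $\chi\in[1,\Gamma]$. Here $\Delta$ is the true rescaled value difference. Including the feature errors, $\langle\theta^*,u_i\rangle$ is within $\nu$ of $J$.

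Both new updates therefore satisfy (5), and Steps 2 and 3 of Appendix A apply unchanged. If a duel causes no update, then $b_i\in J$, and so $J\subseteq[b_i/\Gamma,\Gamma b_i]$. If a pair is not dueled, then $|\langle\theta^*,u_i\rangle-b_i|\le2\zeta$. The final chain thus satisfies

$$
b_i/\Gamma-2\zeta\le f_i-f_{i-1}\le\Gamma b_i+2\zeta .
\tag{9}
$$

*Step 2 (the Brownian design).* A chain satisfying (9) is faithful. We check the conditions of Lemma A.2 for (3).

Summing the lower bounds in (9) and using $2\zeta n\le\eta/2$ gives $w_i\le F_i\le4$. This implies condition 1. Also $|f_i-f_{i-1}|\le\Gamma^2(w_i-w_{i-1})$, so

$$
\|\theta^*\|_Q^2\le\Gamma^4\sum_{i=2}^r\frac{w_i-w_{i-1}}{w_i}\le\Gamma^4\log(8/\eta).
$$

For condition 3, let $X$ have rows $u_i^\top$ and put $D=\operatorname{diag}(w_i^2-w_{i-1}^2)$. From $V\succeq X^\top D^{-1}X$ we obtain $XV^{-1}X^\top\preceq D$. By Lemma D.2, we may take

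$$
q=\Pr\big[\,|\mathsf B(t_i)|\le w_i/4\text{ for all }i\,\big],\qquad t_i=w_i^2-w_1^2,
$$

where $\mathsf B$ is a standard Brownian motion.

For $0\le j\le\lceil\log_2(8/\eta)\rceil$, let $E_j$ be the event that $|\mathsf B(t_i)|\le2^jw_1/8$ whenever $t_i\le4^jw_1^2$. For each $i$, the least such $j$ has $2^jw_1\le2w_i$. Hence these events together imply the event defining $q$. By Brownian scaling, each has probability at least

$$
c_0=\Pr\Big[\sup_{t\le1}|\mathsf B(t)|\le1/8\Big]>0 .
$$

Lemma D.1 gives $q\ge\eta^{O(1)}$.

Whenever $x_1$ is $3\eta$-suboptimal, a draw is therefore useful with probability at least $\eta^{O(\Gamma^4)}$. Step 6 of Appendix A, with (9) in place of faithfulness, proves the upper bound.

*Step 3 (the exponent must grow).* Use the construction of Appendix B with $m$ the largest power of two not exceeding $\Gamma/18$. Take $k=\lfloor\frac12\log_{13}(R/\varepsilon)\rfloor$ and $\Lambda=3\varepsilon$. The hypotheses give $km+1\le d$ and (7).

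Put $\theta^\circ=\mathbb E\theta_a$. For distinct visible features $x,x'$, consider the ratio

$$
\frac{\langle\theta^\circ,x-x'\rangle}{\langle\theta_a,x-x'\rangle}.
$$

Within one group it lies in $[2/(m+1),2]$. In all other cases, both differences have the same sign and magnitude in $[2s/3,4s]$, where $s$ is the larger scale. The ratio therefore always lies in $[1/(3m),6]$.

Let the annotator prefer $x$ to $x'$ with probability $\frac12+\langle\theta^\circ,x-x'\rangle/(4\cdot9^k)$. If either feature is hidden, use $\theta_a$ in place of $\theta^\circ$. Since $18m\le\Gamma$, this annotator satisfies Assumption 4.1.

Its labels are independent of $a$ until the hidden leaf is found. Using the same labels in the reference run, Step 4 of Appendix B applies without the label term. Since $kh=\Omega(\log\Gamma\,\log(R/\varepsilon))$, inequality (8) completes the proof. ∎

## D Technical results

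We use two published inequalities. In both, a symmetric set is one that is symmetric about the origin.

**Lemma D.1 (Gaussian correlation; Royen, 2014).** *If $z$ is a centered Gaussian vector and $K_1,K_2$ are closed, symmetric and convex, then*

$$
\Pr[z\in K_1\cap K_2]\ge\Pr[z\in K_1]\Pr[z\in K_2].
$$

**Lemma D.2 (Anderson, 1955).** *Let $z\sim\mathcal N(0,\Sigma)$ and $z'\sim\mathcal N(0,\Sigma')$ with $\Sigma\preceq\Sigma'$. For every closed, symmetric and convex set $K$,*

$$
\Pr[z\in K]\ge\Pr[z'\in K].
$$
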